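# Sharp Sample Complexity of Learning Hidden Tree Structures on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many noisy samples are needed to recover a hidden tree in the non-parametric model of Nikolakakis, Kalogerias and Sarwate. In this model the observables have power-law tails with exponent $c>1$, and the information threshold is at least $\Delta$. For $p$ nodes, failure probability $\delta$ and $c\ge2$, the minimax sample complexity is $\Theta(\Delta^{-2}\log(p/\delta))$. This removes a squared logarithm from the known upper bound and adds the factor $\log(p/\delta)$ to the known lower bound. For $c<2$ there is a second term of the form $\Delta^{-c/(c-1)}\exp(-\Theta(\sqrt{\log(1/\Delta)}))$, which we also determine up to a constant factor, jointly in $\Delta$, $p$ and $\delta$. Finally, we find the exact order of the sample complexity of the Chow-Liu algorithm. It is optimal for $c>2$. For fixed $p$ and $\delta$, it loses a factor $\log^2(1/\Delta)$ at $c=2$, and more than any power of $\log(1/\Delta)$ for $c<2$.

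## 1. Introduction

Tree-structured Markov random fields are among the few graphical models whose structure can be learned by a simple procedure. The Chow-Liu (CL) algorithm (Chow and Liu, 1968) estimates all pairwise mutual informations and returns a maximum spanning tree.

When the variables are seen through noisy channels, the observations need not factorize according to any tree. Nikolakakis, Kalogerias and Sarwate (2019), henceforth NKS, showed that CL still finds the hidden tree if a mutual information gap, the *information threshold*, is at least some $\Delta>0$. Their main theorem assumes two-sided power-law bounds with exponent $c\ge2$ and constants $c_1,c_2$. It guarantees recovery with probability $1-\delta$ when
$$\frac{n}{\log^2 n}\ \ge\ \frac{\max\{288\log(p/\delta),\,4C^2\}}{\Delta^2}.$$
For $c<2$ they state a variant with an additional term $\Delta^{-c/(c-1)}$. Their converse uses three binary nodes and gives $n=\Omega(\Delta^{-2})$. It does not reflect the number of nodes, the confidence level or the tails. This leaves a basic question: *how many samples does the problem require, and when does CL attain that number?*

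We answer it for every $c>1$. Put
$$L=\log\frac p\delta,\qquad \Lambda=\log\frac1\Delta,\qquad \gamma=\frac{c}{c-1},\qquad h=\log\frac{\sqrt{c_2}+\sqrt{c_1}}{\sqrt{c_2}-\sqrt{c_1}},$$
$$\Psi=\Delta^{-\gamma}\,\Lambda^{\frac12+\frac\gamma4}\exp\!\big(-2\sqrt{\gamma h m}\,\big),\qquad m=\max\{\Lambda,\ (\gamma-1)\Lambda-\log L\}. \tag{1}$$
We prove two results.

- The minimax sample complexity is of order $L/\Delta^2+\Psi$ (Theorems 1 and 3). A polynomial-time algorithm attains it.
- The sample complexity of CL is of order $L/\Delta^2+(\Lambda/\Delta)^\gamma$ (Theorems 2 and 4). The upper bound needs no lower bound on the probabilities.

| Tails | Upper bound stated by NKS | CL, exact order | Minimax, exact order |
|---|---|---|---|
| $c>2$ | $L\Delta^{-2}\log^2(L/\Delta)$ | $L\Delta^{-2}$ | $L\Delta^{-2}$ |
| $c=2$ | $L\Delta^{-2}\log^2(L/\Delta)$ | $(L+\Lambda^2)\Delta^{-2}$ | $L\Delta^{-2}$ |
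| $c<2$ | $L\Delta^{-2}\log^2(L/\Delta)+\Delta^{-\gamma}$ (see Section 5) | $L\Delta^{-2}+(\Lambda/\Delta)^\gamma$ | $L\Delta^{-2}+\Psi$ |

### 1.1 Related Work

Tan et al. (2011) computed the error exponent of CL. Finite-sample bounds for Ising trees are due to Bresler and Karzand (2020) and, with noise, to Nikolakakis et al. (2021). Bhattacharyya et al. (2021) studied approximate recovery on finite alphabets. Their triangle with nearly tied mutual informations is the starting point of our converse, and NKS use a similar one. On a fixed finite alphabet with probabilities bounded below, an $O(L/\Delta^2)$ upper bound is routine. The difficulty here comes from the infinitely many rare symbols.

NKS rely on the analysis of plug-in entropy by Antos and Kontoyiannis (2001). More recently, Mesner (2025) obtained mean squared error $O(n^{-1}+n^{-2(1-1/c)})$ for the entropy of a law with probabilities $O(k^{-c})$. Pairwise laws in the NKS model exceed such an envelope by a logarithmic factor. Even so, for $c<2$ our estimation error is smaller than $n^{-(1-1/c)}$ by more than any power of $\log n$.

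Polynomial approximation and moment matching for functional estimation go back to Lepski et al. (1999) and Cai and Low (2011). Jiao et al. (2015) and Wu and Yang (2016) developed them for entropy. Jiao et al. (2014) proposed using such estimators as CL weights on large finite alphabets, where the gain is one logarithm. We use these ideas with two additions. The polynomial degree varies with the rarity of the symbol and with $L$. The lower bound matches moments on many scales at once while keeping all marginals fixed.

### 1.2 Applications

Power laws are common models for word frequencies, network degrees and other count data. Such data are often quantized or randomized before analysis, which can shrink the information threshold. Our results give the worst-case cost of that shrinkage within the model. They also identify when it pays to replace the plug-in weights.

### 1.3 Notation

Logarithms are natural, $\mathbb N=\{1,2,\dots\}$, and $(N)_d=N(N-1)\cdots(N-d+1)$. We write
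$$\phi(\theta)=\theta\log\theta-\theta+1\ge0,\qquad \alpha=1/c,\qquad \beta=1-\alpha=1/\gamma,\qquad \rho=e^h .$$
All constants, including those in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $(c,c_1,c_2)$. "Large $n$" means that $n$ exceeds such a constant. The standard inequalities we use are stated in Appendix B.

## 2. Model and Problem Statement

### 2.1 Hidden Tree-Structured Models

The hidden vector $\mathbf X=(X_1,\dots,X_p)$, $p\ge3$, has a countable alphabet and is Markov with respect to a tree $\mathrm T$. We observe $n$ independent copies of $\mathbf Y\in\mathbb N^p$, where $Y_i=F_i(X_i)$ for unknown, possibly randomized maps $F_i$. Let $P_i$ and $P_{ij}$ be the laws of $Y_i$ and $(Y_i,Y_j)$.

NKS require the hidden law to be non-degenerate, with all $I(X_i;X_j)>0$. Our upper bounds do not use this. Our lower bounds use only strictly positive hidden laws for which $I(X_i;X_j)$ is finite, positive and strictly decreasing in the tree distance.

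**Assumption 1 (NKS).** For all $i\ne j$ and $k,l\in\mathbb N$,
$$c_1k^{-c}\le P_i(k)\le c_2k^{-c},\qquad c_1(kl)^{-c}\le P_{ij}(k,l)\le c_2(kl)^{-c}.$$

Let $\zeta=\sum_k k^{-c}$. Summing these inequalities shows that a model with a dependent pair of observables exists only if $c_1\zeta^2<1\le c_2\zeta$. We assume this, and nothing else, about $c_1$ and $c_2$. Set
$$q(k)=k^{-c}/\zeta,\qquad a=c_1\zeta^2<1,\qquad b=c_2\zeta^2>1 .$$
The pairwise condition reads $a\le P_{ij}/(q\otimes q)\le b$, and it implies $a\le P_i/q\le b$. The law $q$ itself satisfies the marginal condition.

### 2.2 Information Threshold and the Error Event

The information threshold is
$$\mathbf I^o_\dagger=\tfrac12\min\big\{I(Y_i;Y_j)-I(Y_u;Y_v)\big\},$$
where the minimum runs over non-edges $(u,v)$ and over edges $(i,j)$ on the path from $u$ to $v$ in $\mathrm T$. Let $\mathcal C_\Delta$ be the class of $p$-node models that satisfy Assumption 1 and $\mathbf I^o_\dagger\ge\Delta$. A possibly randomized estimator is *reliable* if it returns $\mathrm T$ with probability at least $1-\delta$ on every model in $\mathcal C_\Delta$.

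The CL algorithm returns a maximum spanning tree for the plug-in weights $\hat I(Y_i;Y_j)$. The following observation applies to any weights.

**Proposition 1 (NKS).** *If $\mathbf I^o_\dagger\ge\Delta$ and $|W_{ij}-I(Y_i;Y_j)|<\Delta$ for all $i\neq j$, then $\mathrm T$ is the unique maximum spanning tree for $W$.*

*Proof.* Each non-edge is the strictly lightest edge of the cycle it forms with $\mathrm T$, so it lies in no maximum spanning tree. ∎

### 2.3 The Rate Function and Auxiliary Properties

For real $n>1$ define
$$M=\max\{\beta\log n,\ \alpha\log n-\log L\},\qquad R=\sqrt M,\qquad \omega=2\sqrt{\beta h},$$
$$\varepsilon_n=n^{-\beta}R^{\beta+1/2}e^{-\omega R},\qquad s_*=R\sqrt{h/\beta}.$$
Since $L\ge1$, we have $\beta\log n\le M\le\log n$. Both the upper and the lower bound use the identity
$$\beta s+\frac{hM}{s}=\omega R+\frac{\beta(s-s_*)^2}{s},\qquad s>0. \tag{2}$$
The next three lemmas are proved in Appendix A.

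**Lemma 1 (Counting).** *Let $w=q$ or $w=q\otimes q$, and fix $s>\alpha$. For $0<t\le1/2$,*
$$\#\{x:w_x>t\}\lesssim t^{-\alpha}\log(1/t),\qquad \sum_{w_x\le t}w_x^s\lesssim t^{s-\alpha}\log(1/t).$$

**Lemma 2 (Approximation).** *Let $E_D=\rho^{-D}(D+1)^{-2}$.*

*(i) For each $D\ge0$ there is an explicit polynomial $\phi_D(\theta)=\sum_{d\le D}A_{D,d}\theta^d$ with $\sup_{[a,b]}|\phi-\phi_D|\lesssim E_D$ and $\sum_d|A_{D,d}|\le C^{D+1}$.*

*(ii) For each $D\ge1$ there are probability measures $\nu_D^\pm$ on $[a,b]$ whose moments agree up to order $D$ and which satisfy $\int\phi\,d(\nu_D^+-\nu_D^-)\gtrsim E_D$.*

**Lemma 3 (Inversion).** *There are constants $n_0,\Delta_0$ such that, for $\Delta\le\Delta_0$,*
$$\varepsilon_n\lesssim(\Psi/n)^\beta\Delta\quad\text{if }n\ge\Psi,\qquad\qquad \varepsilon_n\gtrsim(\Psi/n)^\beta\Delta\quad\text{if }n_0\le n\le\Psi .$$

## 3. Recovering the Structure from Noisy Data

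We start from the identity
$$I(Y_i;Y_j)=\mathrm{KL}(P_{ij}\|q\otimes q)-\mathrm{KL}(P_i\|q)-\mathrm{KL}(P_j\|q). \tag{3}$$
Each term has the form $\mathrm{KL}(P\|w)=\sum_x w_x\phi(\theta_x)$, where $w$ is known and $\theta_x=P(x)/w_x\in[a,b]$.

Let $\tilde\phi$ equal $\phi$ on $[a,b]$ and continue along its tangent lines outside. Put $K_1=(\omega+1)/\alpha$ and $K_2=2(K_1+\omega+1)/h$. Let $K_3$ be the constant fixed in Step 3 below, and set
$$V=n^{\alpha-2}e^{M-2\omega R},\qquad \tau=\sqrt{V/L}.$$
Call a symbol $x$ *heavy* if $nw_x>e^{K_1R}$, and *light* otherwise. For light $x$ define
$$s_x=\log\frac{R}{nw_x},\qquad D_x=\left\lfloor\frac{M-K_3R}{\max\{s_x,\ R/K_2\}}\right\rfloor . \tag{4}$$

**Algorithm 1.**

1. Draw $N\sim\mathrm{Poisson}(n/2)$. If $N>n$, return an arbitrary tree.
2. For each marginal or pairwise law $P$, let $\hat P$ be its empirical law on all $n$ samples. Let $N_x$ count the occurrences of $x$ among the first $N$ samples.
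3. For light $x$ compute
$$U_x=w_x\sum_{d\le D_x}A_{D_x,d}\,\frac{(N_x)_d}{(nw_x/2)^d},$$
and let $\bar U_x$ be $U_x$ clipped to $[-\tau,\tau]$.
4. Estimate $\mathrm{KL}(P\|w)$ by $\sum_{\rm heavy}w_x\tilde\phi(\hat P(x)/w_x)+\sum_{\rm light}\bar U_x$.
5. Form weights by (3) and return a maximum spanning tree.

**Theorem 1 (Optimal Recovery).** *For every $c>1$ there are constants $C,\Delta_0>0$ such that, for all $p\ge3$, $\delta\in(0,1)$ and $\Delta\le\Delta_0$, Algorithm 1 is reliable whenever*
$$n\ge C\left(\frac{\log(p/\delta)}{\Delta^2}+\Psi\right).$$

**Remarks.** If $c\ge2$, then $\gamma\le2$ and $\Psi\lesssim\Delta^{-2}$, so the second term can be dropped. If $c<2$ and $L\le e^{\sqrt\Lambda}$, the bound has order
$$\Delta^{-\gamma}\Lambda^{\frac12+\frac\gamma4}\exp\Big(-\tfrac{2}{c-1}\sqrt{c\,h\,\Lambda}\Big),$$
which involves neither $p$ nor $\delta$.

The algorithm takes polynomially many arithmetic operations. Symbols with $w_x<n^{-2}$ have $D_x=0$, so they add the same constant to every weight and can be omitted.

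The degrees (4) have a simple motivation. Symbols with expected count about $e^{-s}$ produce roughly $n^\alpha e^{-sD}$ repetitions of order $D$. About $L$ repetitions are needed at the required confidence, which permits degree $M/s$. These symbols have mass roughly $n^{-\beta}e^{-\beta s}$ and approximation error roughly $e^{-hM/s}$, and (2) locates the worst scale.

*Proof of Theorem 1.* Taking $C$ large, we may assume that $n$ is large, $n\ge6L$ and $M\ge2K_3R$. For the analysis, extend the sample to an infinite sequence and ignore the abort in line 1. This changes the output with probability at most $\mathbb P(N>n)\le e^{-n/6}\le\delta/3$. For a fixed $P$, the counts $N_x$ are now independent Poisson variables with means $nw_x\theta_x/2$. Hence $\mathbb EU_x=w_x\phi_{D_x}(\theta_x)$.

*Step 1: heavy symbols.* The derivative $\tilde\phi'$ is bounded and $(1/a)$-Lipschitz. Each heavy term therefore has bias at most
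$$\frac{w_x}{2a}\operatorname{Var}\big(\hat P(x)/w_x\big)\le\frac b{2an}.$$
By Lemma 1 the total bias is $\lesssim n^{-\beta}e^{-\alpha K_1R}R^2\lesssim\varepsilon_n$. Changing one sample changes the heavy sum by $O(1/n)$. By McDiarmid's inequality, the sum is within $O(\sqrt{L/n})$ of its mean with probability at least $1-2e^{-4L}$.

*Step 2: bias of the light symbols.* By Lemma 2 we must bound $\sum_{\rm light}w_xE_{D_x}$.

If $s_x\le R/K_2$, then $D_x\ge K_2R/2-1$, so $E_{D_x}\lesssim e^{-(K_1+\omega+1)R}$. All light symbols together have mass $\lesssim n^{-\beta}e^{K_1R}R^2$. These terms thus contribute $O(\varepsilon_n)$.

Group the remaining symbols by $j=\lceil s_x\rceil\ge1$. In group $j$,
$$D_x+1\ \ge\ \frac{M-K_3R}{s_x}\ \ge\ \max\Big\{\frac M{2j},\ \frac Mj-K_2K_3\Big\},$$
so $E_{D_x}\lesssim(j/M)^2e^{-hM/j}$. Also $w_x\le Re^{1-j}/n$, so by Lemma 1 the group has mass $\lesssim(R/n)^\beta e^{-\beta j}(M+j)$. By (2), the groups contribute at most a constant times
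$$(R/n)^\beta e^{-\omega R}\sum_{j\ge1}\frac{(M+j)j^2}{M^2}\,e^{-\beta(j-s_*)^2/j}.$$
For $j\le2s_*$, the fraction is $O(1)$ and the exponential is at most $e^{-\beta(j-s_*)^2/(2s_*)}$. These terms sum to $O(\sqrt R)$. For $j>2s_*$, the summand is at most $2j^3e^{-\beta j/4}$, and these terms sum to $O(1)$. The total bias is therefore $O(\varepsilon_n)$.

*Step 3: second moments.* If $N'\sim\mathrm{Poisson}(\mu)$, then
$$\mathbb E\big[(N')_d^2\big]=\sum_{i=0}^d\binom di^2i!\,\mu^{2d-i}\le\mu^d(\mu+d)^d .$$
Write $s_x^+=\max\{s_x,0\}$. By (4), $D_x\le K_2R$ and $D_xs_x^+\le M-K_3R$. For $d\le D_x$ we have $d/(nw_x/2)\le2K_2e^{s_x}$, so
$$\mathbb E\left[\frac{(N_x)_d^2}{(nw_x/2)^{2d}}\right]\le\big(b(b+2K_2)e^{s_x^+}\big)^{D_x}.$$
Minkowski's inequality and Lemma 2(i) give $\mathbb EU_x^2\le w_x^2e^{K_4R+M-K_3R}$, where $K_4$ does not depend on $K_3$. By Lemma 1, $\sum_{\rm light}w_x^2\lesssim n^{\alpha-2}e^{2K_1R}R^2$. Choose $K_3=K_4+2K_1+2\omega+1$. Then $\sum_{\rm light}\mathbb EU_x^2\le V$ for large $n$.

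*Step 4: deviations.* Since $|U_x-\bar U_x|\le U_x^2/\tau$, clipping changes the mean of the light sum by at most $V/\tau=\sqrt{VL}$. Only finitely many $\bar U_x$ are random. By Bernstein's inequality, their sum is within $O(\sqrt{VL}+\tau L)=O(\sqrt{VL})$ of its mean with probability at least $1-2e^{-4L}$. Since $e^M=\max\{n^\beta,n^\alpha/L\}$,
$$\sqrt{VL}=e^{-\omega R}\max\{\sqrt{L/n},\ n^{-\beta}\}\le\sqrt{L/n}+\varepsilon_n .$$

There are at most $p^2$ laws to estimate, and $4p^2e^{-4L}+\delta/3\le\delta$. With probability at least $1-\delta$, every weight therefore has error
$$O\big(\sqrt{L/n}+\varepsilon_n\big)=O\big((C^{-1/2}+C^{-\beta})\Delta\big),$$
by Lemma 3. For large $C$ this is less than $\Delta$, and Proposition 1 applies. ∎

We next treat the unmodified CL algorithm, which needs no knowledge of $c,c_1,c_2$.

**Theorem 2 (Chow-Liu).** *Assume only that $P_{ij}(k,l)\le c_2(kl)^{-c}$ for all $i\ne j$ and $k,l$, and that $\mathbf I^o_\dagger\ge\Delta$ with $0<\Delta\le1/e$. There is a constant $C=C(c,c_2)$ such that CL returns $\mathrm T$ with probability at least $1-\delta$ whenever*
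$$n\ge C\left(\frac{\log(p/\delta)}{\Delta^2}+\Big(\frac{\Lambda}{\Delta}\Big)^{\gamma}\right).$$

Every finite alphabet satisfies the hypothesis with $c=3$ and a suitable $c_2$. For $c\ge2$, Theorem 2 implies the main theorem of NKS up to constants.

*Proof.* Let $P$ be a marginal or pairwise law, so that $P\le bw$. Let $x_1,\dots,x_n$ be the corresponding samples. The plug-in entropy satisfies
$$H(\hat P)-H(P)=\frac1n\sum_{i=1}^n\Big(\log\frac1{P(x_i)}-H(P)\Big)-\mathrm{KL}(\hat P\|P). \tag{5}$$
Put $t=\beta/2$, so that $t<1/2$ and $1-t>\alpha$. Then
$$\mathbb E\,e^{t\log(1/P(x_1))}=\sum_xP(x)^{1-t}\lesssim1. \tag{6}$$
Since $n\ge L$, Bernstein's inequality bounds the average in (5) by $O(\sqrt{L/n})$ with probability at least $1-2e^{-4L}$.

For the divergence we bound an exponential moment, as Agrawal (2020) does on finite alphabets. Let $N\sim\mathrm{Poisson}(\mu)$ and $W=\mu\phi(N/\mu)$. The Chernoff bound gives $\mathbb P(W\ge u)\le2e^{-u}$, so $\mathbb Ee^{tW}\le1+2t/(1-t)\le3$. If $\mu\le1$, the inequality $(k/e)^k\le k!$ gives
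$$\mathbb Ee^{tW}\le\sum_{k\ge0}(\mu^k/k!)^{1-t}\le1+O(\mu^{1-t}).$$
Thus $\log\mathbb Ee^{tW}\lesssim\min\{1,\mu^{1-t}\}$ for all $\mu>0$.

With $\mu_x=nP(x)$, we have $n\,\mathrm{KL}(\hat P\|P)=\sum_x\mu_x\phi(n\hat P(x)/\mu_x)$, summed over the support of $P$. The counts $n\hat P(x)$ are distributed as independent Poisson variables conditioned on their sum being $n$. That event has probability at least $1/(e\sqrt n)$. Hence, by Lemma 1,
$$\log\mathbb Ee^{tn\mathrm{KL}(\hat P\|P)}\lesssim\log n+\sum_x\min\{1,\mu_x^{1-t}\}\lesssim n^\alpha\log n .$$
Markov's inequality gives $\mathrm{KL}(\hat P\|P)\lesssim n^{-\beta}\log n+L/n$ with probability at least $1-e^{-4L}$.

By a union bound, all plug-in weights have error $O(\sqrt{L/n}+n^{-\beta}\log n)$ with probability at least $1-\delta$. Write $n=\lambda(\Lambda/\Delta)^\gamma$ with $\lambda\ge C$. Then $n^{-\beta}\log n\le\lambda^{-\beta}(\log\lambda+2\gamma)\Delta$. For large $C$, Proposition 1 applies. ∎

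## 4. Converse: Both Terms Are Necessary

**Theorem 3 (Minimax Lower Bound).** *For every $c>1$ there are constants $C',\Delta_0>0$ such that, for all $p\ge3$, $\delta\le1/10$ and $\Delta\le\Delta_0$, every reliable estimator uses*
$$n\ge C'\left(\frac{\log(p/\delta)}{\Delta^2}+\Psi\right)$$
*samples.*

We first show that it is enough to construct the law of the observables. We then build a family of such laws and reduce recovery to a testing problem.

### 4.1 Realizing an Observable Law

**Lemma 4.** *Let $P$ be a strictly positive law on $\mathbb N^p$ with all marginals equal to $q$ and $a\le P_{ij}/(q\otimes q)\le b$. Let $\mathrm T$ be a tree whose threshold, computed from $P$, exceeds $\Delta$. Then a reliable estimator run on samples from $P$ returns $\mathrm T$ with probability at least $1-\delta$.*

*Proof.* Take the countable hidden alphabet $\mathbb N^p$ and fix $\eta\in(0,1)$. The root has law $P$. Each child copies its parent with probability $1-\eta$, and is otherwise drawn afresh from $P$. Let $Y_i$ be the $i$th coordinate of $X_i$.

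The hidden law is strictly positive and Markov on $\mathrm T$. For nodes at distance $d$, the pair $(X_i,X_j)$ is a mixture of an identical pair, with weight $\lambda=(1-\eta)^d$, and an independent pair. Its mutual information is at most $H(P)\le pH(q)<\infty$. It is convex in $\lambda$ and vanishes only at $\lambda=0$, so it is positive and strictly decreasing in $d$.

The pair $(Y_i,Y_j)$ has law $\lambda P_{ij}+(1-\lambda)\,q\otimes q$, so Assumption 1 holds. As $\eta\to0$, its mutual information tends to that of $P_{ij}$ by dominated convergence. The model thus lies in $\mathcal C_\Delta$ for small $\eta$. The law of its $n$ samples is within total variation $np\eta$ of $P^{\otimes n}$. Let $\eta\to0$. ∎

### 4.2 A Family of Models

**Blocks.** Fix an integer $r\geq2$ with $b/(r-1)\le\min\{1-a,\ b-1,\ 1/(2\rho)\}$. Partition $\mathbb N$ into groups $\mathcal G_k=\{(k-1)r+1,\dots,kr\}$. Let $f_k$ vanish off $\mathcal G_k$, equal $1$ at $kr$, and equal $-q(kr)/q(\mathcal G_k\setminus\{kr\})$ on the rest of $\mathcal G_k$. Then $f_k$ has mean zero under $q$. Since $q$ is decreasing, $|f_k|\le1/(r-1)$ except at $kr$.

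Let $w=q\otimes q$. A *block* is a set $B=\mathcal G_k\times\mathcal G_l$ with $k,l\ge2$, and its *corner* is $(kr,lr)$. Put $f_B=f_k\otimes f_l$. Let $v_B$ be the $w$-mass of the corner and $u_B$ that of the block, so that $u_B\le4^cr^2v_B$. For $\theta\in[a,b]$ we have $|\theta-1|\le b$, so the function $1+(\theta-1)f_B$ takes values in $[a,b]$. Define
$$Z_B(\theta)=\sum_{x\in B}w_x\,\phi\big(1+(\theta-1)f_B(x)\big),\qquad\text{so that}\qquad v_B\phi(\theta)\le Z_B(\theta)\lesssim v_B. \tag{7}$$

The corner contributes exactly $v_B\phi(\theta)$. At every other point, $z=(\theta-1)f_B(x)$ satisfies $|z|\le1/(2\rho)$. There, $\phi(1+z)=\sum_{d\ge2}(-z)^d/(d(d-1))$ is within $(2\rho)^{-D}$ of a polynomial of degree $D$ in $\theta$. Since $(2\rho)^{-D}=o(E_D)$, Lemma 2(ii) gives, for all $D$ above a constant,
$$\int Z_B\,d(\nu_D^+-\nu_D^-)\gtrsim v_BE_D. \tag{8}$$

Let $\mathcal S(t)=\{B:t/e<v_B\le t\}$. For small $t$,
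$$|\mathcal S(t)|\asymp t^{-\alpha}\log(1/t). \tag{9}$$
The upper bound follows from Lemma 1. For the lower bound, membership means $z\le kl<e^\alpha z$ with $z=r^{-2}(\zeta^2t)^{-\alpha}$. Each $k\in[2,\sqrt z]$ admits at least $(e^\alpha-1)z/k-1$ values of $l$, and we sum over $k$.

**Triangles.** Put $\kappa=\min\{1-a,b-1\}/10$ and
$$J(\xi)=\sum_xw_x\,\phi\big(1+\xi(f_1\otimes f_1)(x)\big).$$
On $[0,2\kappa]$ the function $J$ is smooth and strictly convex, with $J(0)=J'(0)=0$.

Fix a finite set $\mathcal S$ of blocks. A *triangle parameter* consists of $\xi\in[\kappa/2,3\kappa/2]$ and $\boldsymbol\theta\in[a,b]^{\mathcal S}$. It defines a density with respect to $q^{\otimes3}$:
$$g(y_0,y,y')=1+2\kappa f_1(y_0)f_1(y)+\kappa f_1(y_0)f_1(y')+\xi f_1(y)f_1(y')+\sum_{B\in\mathcal S}(\theta_B-1)f_B(y,y'). \tag{10}$$
If $(y,y')$ lies in a block of $\mathcal S$, the terms containing $f_1$ vanish and $g\in[a,b]$. Otherwise the last sum vanishes and $g\ge1/2$.

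Let $\bar p=\lfloor(p-1)/2\rfloor\in[p/4,p/2]$. Take a hub node $0$ and pairs of nodes $(i,i')$ for $1\le i\le\bar p$, each pair with its own parameter. Give $\mathbf Y$ the density $\prod_ig_i(y_0,y_i,y_{i'})$ with respect to $q^{\otimes p}$. If $p$ is even, attach the remaining node to the hub by a factor $1+2\kappa f_1(y_0)f_1(y)$.

Because every $f_k$ has mean zero, all marginals equal $q$, and the pairwise densities lie in $[a,b]$. Within a triangle,
$$I(Y_0;Y_i)=J(2\kappa),\qquad I(Y_0;Y_{i'})=J(\kappa),\qquad I(Y_i;Y_{i'})=J(\kappa)+\Gamma_i,$$
where $\Gamma_i$ is the value, at that triangle's parameter, of
$$\Gamma=J(\xi)-J(\kappa)+Z,\qquad Z=\sum_{B\in\mathcal S}Z_B(\theta_B).$$
Two nodes separated by the hub have density $1+\xi'f_1\otimes f_1$ with $0\le\xi'\le4\kappa^2\le\kappa/2$. Their mutual information is at most $J(\kappa/2)$.

Associate with these parameters the following tree. It contains every edge $(0,i)$, and the edge from the hub to the remaining node if there is one. It contains $(0,i')$ if $\Gamma_i<0$, and $(i,i')$ if $\Gamma_i>0$. All its edges have mutual information at least $J(\kappa)$. Put $\Gamma_*=J(\kappa)-J(\kappa/2)$, which is at most $J(2\kappa)-J(\kappa)$ by convexity. Comparing each non-edge with its path gives
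$$\mathbf I^o_\dagger=\tfrac12\min_i|\Gamma_i|\qquad\text{whenever }0<|\Gamma_i|\le\Gamma_*\text{ for all }i. \tag{11}$$

**Lemma 5 (Testing).** *Let $\pi^\pm$ be priors on the triangle parameter such that $\pi^\pm(2\Delta<\pm\Gamma\le\Gamma_*)\ge1-e^{-L}$. Let $Q^\pm$ be the law of $n$ samples from one triangle whose parameter is drawn once from $\pi^\pm$. If $\delta\le1/10$ and a reliable estimator with $n$ samples exists, then $\mathrm{KL}(Q^+\|Q^-)\ge L/6$.*

*Proof.* Let $\mathbb Q_0$ be the law of the data when all parameters are drawn independently from $\pi^-$. Define $\mathbb Q_i$ in the same way, but with $\pi^+$ for triangle $i$. The hub samples have law $q^{\otimes n}$ for all parameters, and given them the triangles are independent. Hence $\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)=\mathrm{KL}(Q^+\|Q^-)$.

Let $\mathrm T_0$ be the star at the hub. Let $\mathrm T_i$ be obtained from it by replacing $(0,i')$ with $(i,i')$. By (11) and Lemma 4, for $0\le i\le\bar p$,
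$$\mathbb Q_i(\hat{\mathrm T}\ne\mathrm T_i)\le\delta+\bar pe^{-L}\le3\delta/2\le0.15 .$$
So some $i\ge1$ satisfies $\mathbb Q_0(\hat{\mathrm T}=\mathrm T_i)\le3\delta/(2\bar p)\le6e^{-L}$. Data processing and $L\ge\log30$ give
$$\mathrm{KL}(\mathbb Q_i\|\mathbb Q_0)\ge0.85(L-\log6)-\log2\ge L/6.\qquad∎$$

### 4.3 Proof of Theorem 3

*Step 1: the first term.* Take $\mathcal S=\emptyset$. Let $\pi^\pm$ be the point masses at $\xi=\kappa\pm3\Delta/J'(\kappa/2)$. For small $\Delta_0$ they satisfy the hypothesis of Lemma 5. The two densities (10) are at least $1/2$ and differ by $O(\Delta)$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(Q^+\|Q^-)\lesssim n\Delta^2$, and therefore
$$n\gtrsim L/\Delta^2. \tag{12}$$
In particular, we may assume that $n$ is large by decreasing $\Delta_0$.

By Lemma 3 it remains to prove $\varepsilon_n\lesssim\Delta$. If $L\ge n^{\alpha-\beta}$, then $\varepsilon_n\lesssim n^{-\beta}\le\sqrt{L/n}\lesssim\Delta$. So assume $L<n^{\alpha-\beta}$, which gives $e^M=n^\alpha/L$.

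*Step 2: the priors.* For each integer $j\in[s_*,s_*+\sqrt R]$, put
$$\mathcal S_j=\mathcal S(Re^{-j}/n),\qquad D_j=\lceil M/j\rceil+K,$$
where the integer constant $K$ is chosen in Step 4. The sets $\mathcal S_j$ are disjoint. Let $\mathcal S$ be their union. Under $\pi^\pm$, draw the $\theta_B$ independently, with law $\nu_{D_j}^\pm$ for $B\in\mathcal S_j$.

For large $n$, every $B\in\mathcal S$ satisfies
$$e^{-2s_*}/n<v_B\le u_B\le1/n. \tag{13}$$
By (7) and Lemma 1, $0\le Z\lesssim n^{-\beta}\log n$ for every $\boldsymbol\theta$. We can therefore fix one $\xi\in[\kappa/2,\kappa]$, common to both priors, with
$$J(\xi)=J(\kappa)-\tfrac12(\mathbb E^+Z+\mathbb E^-Z).$$
With this choice, $|\Gamma|\le\Gamma_*$ always holds for large $n$.

*Step 3: separation.* Let $G=\mathbb E^+Z-\mathbb E^-Z$, so that $\mathbb E^\pm\Gamma=\pm G/2$. By (9), the corners in $\mathcal S_j$ have total mass $\gtrsim(R/n)^\beta e^{-\beta j}M$. Since $D_j\asymp R$, we have $E_{D_j}\gtrsim e^{-hM/j}/M$. There are at least $\lfloor\sqrt R\rfloor$ values of $j$, and each has $(j-s_*)^2/j=O(1)$. So (8) and (2) give
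$$G\gtrsim(R/n)^\beta\sum_je^{-\beta j-hM/j}\gtrsim(R/n)^\beta\sqrt R\,e^{-\omega R}=\varepsilon_n. \tag{14}$$
By (13) and Lemma 1, $\sum_Bv_B^2\lesssim n^{\alpha-2}\log n$. McDiarmid's inequality then yields, for a constant $c'>0$,
$$\pi^\pm\big(|Z-\mathbb E^\pm Z|\ge G/4\big)\le2\exp\Big(-c'\,\frac{n^\alpha e^{-2\omega R}}{\log n}\Big)\le e^{-L}.$$
The last step holds for large $n$ because $L<n^{\alpha-\beta}$ and $R\le\sqrt{\log n}$. Hence the priors satisfy the hypothesis of Lemma 5 if $G\ge8\Delta$.

*Step 4: indistinguishability.* Form a record of the $n$ samples as follows. For a sample $(y_0,y,y')$ with $(y,y')$ in a block $B\in\mathcal S$, record only $(y_0,B)$. Record every other sample in full. By (10), the law of the record does not depend on $\boldsymbol\theta$. In particular it is the same under $Q^+$ and $Q^-$.

Given the record, the contents of different blocks are independent under each of $Q^\pm$. Suppose that $B\in\mathcal S_j$ receives $N_B$ samples. The conditional probability of their values $x_1,\dots,x_{N_B}$ is
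$$\int\prod_{i=1}^{N_B}\frac{w_{x_i}\big(1+(\theta-1)f_B(x_i)\big)}{u_B}\,d\nu^\pm_{D_j}(\theta).$$
If $N_B\le D_j$, the two values coincide by moment matching. Otherwise their ratio is at most $(b/a)^{N_B}$. Now $N_B\sim\mathrm{Bin}(n,u_B)$ and $N_B\mathbf 1\{N_B>D\}\le(N_B)_{D+1}/D!$. The chain rule therefore gives
$$\mathrm{KL}(Q^+\|Q^-)\le\log\frac ba\ \sum_j\sum_{B\in\mathcal S_j}\frac{(nu_B)^{D_j+1}}{D_j!}.$$

We have $nu_B\le1$, $nu_B\lesssim Re^{-j}$ and $D_j\ge M/(2s_*)\gtrsim R$. Each summand is thus at most
$$(e\,nu_B/D_j)^{D_j}\le e^{-(j-K')D_j},$$
with a constant $K'\ge0$ that does not depend on $K$. Choose $K\ge6+2K'\beta/h$. For large $n$ we have $j\ge2K'$. Using $M/s_*=\beta s_*/h$,
$$(j-K')D_j\ \ge\ M-\frac{K'M}{s_*}+\frac{Ks_*}{2}\ \ge\ M+3s_* .$$
By (13) and Lemma 1, $|\mathcal S|\lesssim n^\alpha e^{2s_*}\log n$. Consequently
$$\mathrm{KL}(Q^+\|Q^-)\lesssim n^\alpha e^{-M-s_*}\log n=L\,e^{-s_*}\log n,$$
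which is less than $L/6$ for large $n$. Lemma 5 now forces $G<8\Delta$, and (14) gives $\varepsilon_n\lesssim\Delta$. ∎

## 5. Suboptimality of the CL Algorithm for Heavy Tails

We now show that Theorem 2 cannot be improved. The construction places a small amount of mutual information on pairs of symbols that are too rare for the plug-in estimate to detect it.

**Theorem 4 (Lower Bound for Chow-Liu).** *For every $c>1$ there are constants $C',\Delta_0>0$ such that, for all $p\ge3$, $\delta\le1/10$ and $\Delta\le\Delta_0$, the CL algorithm is reliable only if*
$$n\ge C'\left(\frac{\log(p/\delta)}{\Delta^2}+\Big(\frac\Lambda\Delta\Big)^\gamma\right).$$

**Remark.** For $c<2$ and fixed $p,\delta$, NKS state that CL succeeds with $O(\Delta^{-\gamma})$ samples. Theorem 4 shows that this cannot hold with a constant depending only on $(c,c_1,c_2)$. The bias bound of Antos and Kontoyiannis concerns a power law in one index, whereas the number of pairs with $kl\le z$ has order $z\log z$. The main theorem of NKS, for $c\ge2$, is not contradicted.

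*Proof.* By (12), $n\gtrsim L/\Delta^2$, and we may assume that $n$ is large. This settles $c>2$, where $(\Lambda/\Delta)^\gamma\lesssim\Delta^{-2}$. Let $c\le2$, so that $\beta\le1/2$.

Give all triangles the same parameter. Take $\mathcal S=\mathcal S(\eta/n)$ for a small constant $\eta$, and set $\theta_B=a$ for all $B$. By (7) and (9), $Z\ge\phi(a)\sum_Bv_B$, and $Z\asymp n^{-\beta}\log n$ once $\eta$ is fixed. Choose $\xi$ with $J(\xi)=J(\kappa)-Z/2$. By (11), the associated tree has threshold $Z/4$. It contains $(0,1)$ and $(1,1')$, so CL misses it whenever
$$S:=\hat I(Y_1;Y_{1'})-\hat I(Y_0;Y_{1'})<0 .$$

*The mean of $S$.* Let $F(t)=t\log t$ and $F_n(t)=\mathbb EF(\mathrm{Bin}(n,t)/n)$. Since all marginals equal $q$,
$$\mathbb ES=\sum_x\big[F_n(P_{11'}(x))-F_n(P_{01'}(x))\big].$$
The two laws differ only on $\mathcal G_1\times\mathcal G_1$ and on the blocks of $\mathcal S$.

Jensen's inequality and $\log u\le u-1$ give $0\le F_n-F\le1/n$. Also $\sum_xw_x(f_1\otimes f_1)(x)(1+\log w_x)=0$, because $f_1$ has mean zero and $\log w$ is additive. So $\mathcal G_1\times\mathcal G_1$ contributes
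$$J(\xi)-J(\kappa)+O(1/n)=-Z/2+O(1/n).$$

The second derivative of the Bernstein polynomial $F_n$ is $n(n-1)$ times an average of second differences of $F$ with step $1/n$. These differences lie in $[0,2/n]$. Hence $|F_n(t)-F_n'(0)t|\le nt^2$. Both laws give a block $B$ the mass $u_B$, so the linear terms cancel. The block contributes at most $2nu_B^2\le C\eta v_B$, with $C$ independent of $\eta$. Fix $\eta\le\phi(a)/(8C)$. Then the blocks contribute at most $Z/8$ in total, and $\mathbb ES\le-Z/4$ for large $n$.

*The variance of $S$.* We use the Efron-Stein inequality, as Mesner (2025) does for the plug-in entropy. Let $P$ be a marginal or pairwise law, and let $N$ be the number of samples equal to the first one, $x_1$. Removing that sample from the counts changes $\sum_xF(\hat P(x))$ by at most $(1+\log(n/N))/n$.

Given $x_1=x$, we have $N-1\sim\mathrm{Bin}(n-1,P(x))$, so $\mathbb E[n/N\mid x_1=x]\le1/P(x)$. With $t=\beta/2$, Jensen's inequality and (6) give
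$$\operatorname{Var}H(\hat P)\le\frac1n\,\mathbb E\Big(1+\log\frac nN\Big)^2\lesssim\frac1n\,\mathbb E\Big(\frac nN\Big)^t\le\frac1n\sum_xP(x)^{1-t}\lesssim\frac1n .$$
Thus $\operatorname{Var}S\lesssim1/n$.

Since $\beta\le1/2$, we have $nZ^2\gtrsim\log^2n$. Chebyshev's inequality gives $\mathbb P(S<0)>1/2$ for large $n$. By Lemma 4, reliability then requires $\Delta\ge Z/4\gtrsim n^{-\beta}\log n$. Finally, (12) gives $\log n\gtrsim\Lambda$, so $n\gtrsim(\Lambda/\Delta)^\gamma$. ∎

## 6. Conclusion & Future Directions

For every non-trivial choice of $(c,c_1,c_2)$, the minimax sample complexity of hidden tree recovery has order $L/\Delta^2+\Psi$. That of CL has order $L/\Delta^2+(\Lambda/\Delta)^\gamma$. Hence CL is optimal uniformly in $(p,\delta,\Delta)$ exactly when $c>2$.

Two questions remain. Algorithm 1 uses $(c,c_1,c_2)$, and we do not know whether its rate can be attained without them when $c\le2$. Our converse ranges over the full class of NKS, including countable hidden alphabets and unknown channels. Faster rates may hold for a fixed, known channel.

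## Appendix A. Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 1

If $w_x>t$, then $k<t^{-\alpha}$ when $x=k$, and $kl<t^{-\alpha}$ when $x=(k,l)$. At most $z(1+\log z)$ pairs satisfy $kl\le z$. This proves the first bound. Applying it to the ranges $2^{-i-1}t<w_x\le2^{-i}t$ gives
$$\sum_{w_x\le t}w_x^s\lesssim\sum_{i\ge0}(2^{-i}t)^{s-\alpha}\log(2^{i+1}/t)\lesssim t^{s-\alpha}\log(1/t).\qquad∎$$

### A.2 Proof of Lemma 2

We use the classical Chebyshev expansion of the logarithm. Put $z=-1/\rho$ and $A=(\sqrt a+\sqrt b)^2/4$. Parametrize $[a,b]$ by
$$\theta(t)=\frac{a+b}2+\frac{b-a}2\cos t=A(1+z^2-2z\cos t),\qquad t\in[0,\pi].$$
Then $\log\theta(t)=\log A-2\sum_{k\ge1}z^k\cos(kt)/k$. Multiplying by $\theta(t)$ shows that $\phi(\theta(t))=\sum_{k\ge0}\sigma_k\cos kt$, where for $k\ge2$
$$\sigma_k=2Az^k\left(\frac1{k(k-1)}-\frac{z^2}{k(k+1)}\right),\qquad\text{so}\qquad|\sigma_k|\asymp\rho^{-k}k^{-2}.$$

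(i) Let $\phi_D$ be the sum of the terms with $k\le D$. Its error is at most $\sum_{k>D}|\sigma_k|\lesssim E_D$. The function $\cos t$ is affine in $\theta$, and $\cos(k+1)t=2\cos t\cos kt-\cos(k-1)t$. By induction, $\cos kt$ is a polynomial of degree $k$ in $\theta$ whose absolute coefficients sum to at most $C^k$. The $\sigma_k$ are bounded, so the coefficient bound follows.

(ii) Let $\nu_D^\pm$ be the law of $\theta(t)$ when $t$ has density $\big(1\pm\operatorname{sgn}(\sigma_{D+1})\cos(D+1)t\big)/\pi$ on $[0,\pi]$. By orthogonality of the cosines, the moments agree up to order $D$, and $\int\phi\,d(\nu_D^+-\nu_D^-)=|\sigma_{D+1}|\asymp E_D$. ∎

### A.3 Proof of Lemma 3

Uniformly in $L\ge1$, we have $m\asymp\Lambda$ and $\log\Psi=\gamma\Lambda+O(\sqrt\Lambda)$. Since $\beta\gamma=1$ and $\alpha\gamma=\gamma-1$, at $n=\Psi$ we get $M=m+O(\sqrt\Lambda)$. Hence $R=\sqrt m+O(1)$. By (1),
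$$\Psi^{-\beta}=\Delta\,\Lambda^{-\beta/2-1/4}e^{\omega\sqrt m},$$
so $\varepsilon_\Psi\asymp\Delta$.

The quantity $R$ is nondecreasing in $n$ and is at least $\sqrt{\beta\log n}$. Therefore $n^\beta\varepsilon_n=R^{\beta+1/2}e^{-\omega R}$ is nonincreasing for $n$ above a constant $n_0$. For small $\Delta_0$ we have $\Psi\ge n_0$, and both claims follow. ∎

## Appendix B. Standard Inequalities

The following can be found in Boucheron et al. (2013). Let $W_1,\dots,W_n$ be independent, let $f$ be a function of them, and let $u>0$.

- **McDiarmid.** If changing $W_i$ changes $f$ by at most $d_i$, then $\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp(-2u^2/\sum_id_i^2)$.
- **Bernstein.** If $|W_i|\le\tau$ and $\sum_i\mathbb EW_i^2\le V$, then $|\sum_i(W_i-\mathbb EW_i)|\le\sqrt{2Vu}+\tau u$ with probability at least $1-2e^{-u}$. If instead the $W_i$ are identically distributed with $\mathbb Ee^{t|W_1|}\le A$, their average is within $C_{t,A}(\sqrt{u/n}+u/n)$ of its mean with the same probability.
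- **Efron-Stein.** If $f_i$ does not depend on $W_i$, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.
- **Chernoff.** For $N\sim\mathrm{Poisson}(\mu)$, the quantity $e^{-\mu\phi(z/\mu)}$ bounds $\mathbb P(N\ge z)$ when $z\ge\mu$, and bounds $\mathbb P(N\le z)$ when $0\le z\le\mu$.
- **Data processing.** For any event $\mathcal A$, $\mathrm{KL}(Q\|Q')\ge Q(\mathcal A)\log(1/Q'(\mathcal A))-\log2$.
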